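# Certifying Singular Pooling with Convex Reachable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Singular Pooling (RS-Pool) represents a graph by the dominant right singular vector of its node embedding matrix. Existing guarantees bound how far this vector moves under attack, but a prediction depends on where it moves. We ask which vectors an attacker can produce with an embedding perturbation of Frobenius norm at most $\epsilon$. We give a closed-form answer for every budget below $\epsilon_\star=(\sigma_1-\sigma_2)/\sqrt2$, the cost of tying the two largest singular values. Our main theorem states that this reachable set is convex on the sphere throughout that range. Convexity fails at $\epsilon_\star$ unless all lower singular values coincide. For linear classifiers without bias, we draw two consequences. Below $\epsilon_\star$, a gradient attack that becomes stationary at a positive margin proves that no perturbation within the budget can erase that margin. Moreover, the existence of a targeted attack can be decided in polynomial time below $\epsilon_\star$, and is NP-hard to decide for budgets up to $(1+\eta)\epsilon_\star$, for every $\eta>0$.

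## 1 Introduction

Graph Neural Networks (GNNs) classify a graph by computing node embeddings and pooling them into one vector. Small, deliberate changes to the input can alter the resulting prediction. Ennadir et al. [7] studied the role of pooling in this vulnerability and proposed RS-Pool, which returns a multiple of the dominant right singular vector of the embedding matrix $H$. Their analysis bounds the change in $H$ in Frobenius norm, and then applies Wedin's theorem [21] to bound the angle through which the pooled vector turns.

An angle treats every direction as if it were the most vulnerable one. However, it can be far cheaper to turn the pooled vector toward the second singular vector than toward the last. A classifier may therefore be safe long after every angle bound has stopped certifying it. Empirical attacks have the opposite weakness. They optimize a nonconvex function, so their failure may reflect a poor stationary point rather than robustness [2, 16].

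Both difficulties lead to one question: *what exactly can an attacker make singular pooling output?* The set in question is the image of a ball under a nonlinear map, whose derivative blows up as the ball approaches a matrix with tied leading singular values. We show that the image nevertheless stays convex until the ball touches such a matrix.

We make three contributions. First, we describe the reachable set in closed form and prove that it is convex up to this sharp threshold. Second, we show that below the threshold every stationary point of a gradient attack on the pooling layer gives the correct verdict on robustness. Third, we prove that the same threshold separates polynomial-time solvability from NP-hardness for targeted attacks.

## 2 Related Work

Certificates for GNNs have mostly addressed message passing, through relaxations for node classification [22] and graph classification [10]. For a spectral readout, the available tools come from matrix perturbation theory. The theorems of Davis and Kahan [6] and Wedin [21], and refinements such as [5, 18], give outer bounds on the motion of a singular vector.

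The closest work is that of Li, Lai and Cui [13], who find the attack that maximizes the largest principal angle under a Frobenius budget. They also identify $\epsilon_\star$ as the budget at which a right angle becomes attainable. In our setting, their result gives the smallest cap around the clean vector that contains the reachable set. We determine the set itself. Benzi and Guglielmi [4] treat a related targeted problem, changing an eigenvector centrality ranking, with a nested iterative algorithm.

Polyak [19] proved that a smooth map with surjective derivative sends sufficiently small balls to convex sets. In our problem, this principle gives convexity for sufficiently small budgets. Its radius depends on derivative bounds that degenerate near a tie, whereas our theorem covers the whole range before the tie. Geodesic convexity properties of the Rayleigh quotient of a fixed matrix are studied in [1].

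Our proofs borrow the residual construction of optimal backward errors [11, 20] and the secular equation of a rank-one update [8]. The hardness proof builds on the hardness of quadratic optimization over an orthant [15, 17]. To our knowledge, the sharp convexity theorem and its two algorithmic consequences are new.

## 3 Preliminaries

**Notation and Setup.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Fix $H\in\mathbb R^{n\times d}$ with $n,d\ge2$. Let $G=H^\top H$ have eigenvalues $\sigma_1^2>\sigma_2^2\ge\dots\ge\sigma_d^2\ge0$ and orthonormal eigenvectors $v_1,\dots,v_d$. We make the first nonzero entry of $v_1$ positive, and we use the coordinates $x_i=\langle x,v_i\rangle$. A unit vector $x$ is *dominant* for a matrix $\tilde H$ if $\|\tilde Hx\|=\|\tilde H\|$.

**Message Passing.** A Graph Convolutional Network (GCN) [12] computes $H^{(\ell)}=\phi(\hat AH^{(\ell-1)}W^{(\ell)})$ from the node features $H^{(0)}=X$ and returns $H=H^{(L)}$. The normalized adjacency matrix satisfies $\|\hat A\|\le1$, and the entrywise activation $\phi$ is 1-Lipschitz.

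**Pooling and Classification.** On a perturbed embedding $\tilde H$, RS-Pool returns $\tau x$, where $\tau>0$ and $x$ is dominant for $\tilde H$. As in the stability proof of [7], we choose the sign so that $x_1\ge0$. For nonnegative embeddings, such as ReLU outputs, the nonnegative choice of $x$ has this property automatically.

We consider linear classifiers without bias. The *margin* between two classes is then $\langle w,x\rangle$, where $w$ is the difference of their weight vectors. The factor $\tau$ does not affect the prediction, even if it depends on $\tilde H$.

**The Tie Radius.** We set
$$\epsilon_\star=\frac{\sigma_1-\sigma_2}{\sqrt2}.$$
Mirsky's inequality [14] states that $\sum_i(\sigma_i(H+E)-\sigma_i(H))^2\le\|E\|_F^2$. Hence the largest singular value of $H+E$ is simple whenever $\|E\|_F<\epsilon_\star$. Replacing $\sigma_1$ and $\sigma_2$ by their mean creates a tie at cost exactly $\epsilon_\star$.

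## 4 On the Outputs Reachable by an Attacker

We first describe the possible outputs of the attacked pooling layer, and then study their geometry. All proofs are in the supplementary material.

### 4.1 An Exact Description

**Definition 4.1 (Reachable Set).** The reachable set $\mathcal V_\epsilon(H)$ consists of all unit vectors $x$ with $x_1\ge0$ that are dominant for some $H+E$ with $\|E\|_F\le\epsilon$.

For a budget $\epsilon$ and a unit vector $x$, define
$$a=\sigma_1,\quad b=\sigma_1-\sqrt2\,\epsilon,\quad N_i=(a^2-\sigma_i^2)(b^2-\sigma_i^2),\quad q(x)=\|Hx\|^2-\frac{a^2+b^2}{2}.$$
The condition $\epsilon<\epsilon_\star$ is equivalent to $b>\sigma_2$, and it gives $N_i>0$ for $i\ge2$.

**Theorem 4.2.** *Let $0<\epsilon<\epsilon_\star$. A unit vector $x$ belongs to $\mathcal V_\epsilon(H)$ if and only if $x_1>0$, $q(x)>0$ and*
$$\sum_{i=2}^d\frac{2N_i\,(q(x)+ab)}{q(x)+ab+\sigma_i^2}\;x_i^2\;\le\;q(x)^2.\tag{1}$$
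*Every such $x$ satisfies $x_1^2>1/2$. A cheapest perturbation that makes it dominant is*
$$E(u,x)=-(I-uu^\top)Hxx^\top-uu^\top H(I-xx^\top),\tag{2}$$
*where $u$ is a unit eigenvector for the largest eigenvalue of $H(2xx^\top-I)H^\top$.*

Theorem 4.2 assigns each singular direction its own price, and it shows that perturbations of rank two suffice. The description depends on $H$ only through $G$. In particular, the set does not grow if the attacker may also append new node embeddings and charge them to the same budget.

### 4.2 On the Convexity of the Reachable Set

A subset of the sphere is *convex* if the cone it generates is convex. It is *strictly convex* if, in addition, the open arc between any two distinct points of the set lies in its interior.

**Theorem 4.3.** *The reachable set satisfies the following:*

- *If $0<\epsilon<\epsilon_\star$, then $\mathcal V_\epsilon(H)$ is strictly convex.*
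- *If $\sigma_2>\sigma_d$, there is $\epsilon'>\epsilon_\star$ such that $\mathcal V_\epsilon(H)$ is not convex for any $\epsilon\in[\epsilon_\star,\epsilon')$.*

Below the tie radius, an attacker who can produce two outputs can thus produce every output between them. The threshold is exact for each individual matrix with $\sigma_2>\sigma_d$, whatever its dimensions and the rest of its spectrum. The result transfers to a network through the usual Lipschitz estimate.

**Corollary 4.4.** *Consider a GCN with RS-Pool and clean embedding $H$. Suppose that $\epsilon=\epsilon_X\prod_{\ell=1}^L\|W^{(\ell)}\|$ lies in $(0,\epsilon_\star)$. Under every feature attack with $\|\tilde X-X\|_F\le\epsilon_X$, the pooled direction lies in the convex set described by Theorem 4.2.*

This guarantee holds in the worst case, and hence for any distribution of attacks. By Theorem 4.2, no smaller set can be deduced from the bound $\|\tilde H-H\|_F\le\epsilon$ alone.

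## 5 Certification Through Convexity

Let $x(E)$ be the dominant vector of $H+E$ with positive first coordinate. Projected Gradient Descent (PGD) attacks a margin by minimizing $\mathcal L(E)=\langle w,x(E)\rangle$ over the ball $\|E\|_F\le\epsilon$. Its fixed points are the *stationary* points, at which $\langle\nabla\mathcal L(E),E'-E\rangle\ge0$ for every $E'$ in the ball.

**Theorem 5.1.** *Let $0<\epsilon<\epsilon_\star$, let $E$ be stationary, and put $x=x(E)$. Then*
$$\langle w,x'\rangle\ \ge\ \langle w,x\rangle\,\langle x,x'\rangle\qquad\text{for all }x'\in\mathcal V_\epsilon(H).\tag{3}$$
*Consequently:*

- *If $\mathcal L(E)>0$, the margin is positive under every perturbation within the budget.*
- *If $\mathcal L(E)\le0$, then $E$ is a globally optimal attack.*

For this layer, a converged but unsuccessful attack is therefore a certificate. Restarting it from another point cannot change the verdict.

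We next consider an attacker who wants a particular class to beat all $m$ competitors. An instance of **Targeted Attack** consists of a rational matrix $H$, rational margin vectors $w_1,\dots,w_m$, and rational numbers $\epsilon,\delta>0$, all written in binary. With
$$\mu=\max_{x\in\mathcal V_\epsilon(H)}\ \min_{1\le j\le m}\langle w_j,x\rangle,$$
the task is to distinguish $\mu\ge\delta$ from $\mu\le0$. Since $\delta$ is written in binary, it may be exponentially small.

**Theorem 5.2.** *Targeted Attack satisfies the following:*

- *On instances with $\epsilon<\epsilon_\star$, it is solvable in polynomial time.*
- *For every fixed $\eta>0$, it is NP-hard on instances with $\epsilon\le(1+\eta)\epsilon_\star$.*

The running time in the first part has no factor $1/(\epsilon_\star-\epsilon)$. In [7], the spectral gap controls a risk bound and the speed of power iteration. Theorem 5.2 gives it a third role: it marks the budget at which targeted certification becomes intractable.

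## 6 Illustrative Results

Three small examples show what the exact description gains and why our hypotheses are needed.

**Proposition 6.1.**

1. *Let $H=\operatorname{diag}(1,1-\Delta,0)$ and $w=(\Delta,0,-1)$, with $0<\Delta\le1/4$. The margin is positive on $\mathcal V_\epsilon(H)$ for every $\epsilon<\Delta/\sqrt2$. Yet for $\epsilon\ge\sqrt2\Delta^2$, every cap centered at $v_1$ that contains $\mathcal V_\epsilon(H)$ contains a point of negative margin.*
2. *Let $H=\operatorname{diag}(1,\frac12,0)$ and $\epsilon_\star\le\epsilon\le\frac12$. For some $w$, there is a stationary point of positive margin, although the margin is not positive on all of $\mathcal V_\epsilon(H)$.*
3. *For the matrix in item 2, if the budget is measured in operator norm, there are arbitrarily small budgets at which the reachable set is not convex.*

**On the Gain over Angle Bounds.** In item 1, the exact certified radius is at least $1/(2\Delta)$ times any radius obtained from an angle bound. This includes the optimal angle of [13], and the factor is unbounded.

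**On the Hypotheses.** Item 2 shows that Theorem 5.1 stops holding exactly at $\epsilon_\star$. Item 3 shows that a spectral gap alone does not force convexity: the choice of norm matters.

## 7 Conclusion

Until an attacker can afford to tie the two leading singular values, the outputs of singular pooling form an explicit convex set. In that range, stationary points of gradient attacks decide robustness, and targeted attacks can be analyzed in polynomial time. The tie radius is the sharp threshold for all three statements, assuming $\mathrm P\ne\mathrm{NP}$ for the last.

**Limitations.** Our results are exact for the pooling layer. For a full network, Corollary 4.4 is sound but may be conservative, because message passing need not realize every embedding perturbation. Likewise, Theorem 5.1 concerns attacks on the embedding. We analyze the exact singular vector rather than a truncated power iteration, and Section 5 assumes a linear classifier without bias. We report no experiments. We leave open whether the sharp convexity theorem extends to dominant subspaces of higher dimension.

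---

# Supplementary Material

## A Proof of Theorem 4.2

For a unit vector $x$, let
$$M_x=H(2xx^\top-I)H^\top,\qquad f(x)=\|Hx\|^2-\lambda_{\max}(M_x).$$
We first compute the cost of making $x$ a singular vector, without asking that it be dominant.

**Lemma A.1.** *If $x$ is dominant for $H+E$, then $\|E\|_F^2\ge f(x)$. If $u$ is a top unit eigenvector of $M_x$ and $\tilde H=H+E(u,x)$, then $\|E(u,x)\|_F^2=f(x)$ and $x$ is an eigenvector of $\tilde H^\top\tilde H$.*

*Proof.* Fix any unit vector $u$ and impose
$$(H+E)x\in\mathbb Ru,\qquad (H+E)^\top u\in\mathbb Rx.$$
These conditions prescribe exactly the two mutually orthogonal blocks $(I-uu^\top)Exx^\top$ and $uu^\top E(I-xx^\top)$. Their solution of least norm is therefore (2), and
$$\|E(u,x)\|_F^2=\|Hx\|^2+\|H^\top u\|^2-2(u^\top Hx)^2=\|Hx\|^2-u^\top M_xu.$$
A dominant vector satisfies the conditions for some $u$. Conversely, the conditions make $x$ an eigenvector of $(H+E)^\top(H+E)$. Minimizing over $u$ proves both claims. ∎

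**Lemma A.2.** *Let $0<\epsilon\le\epsilon_\star$, and let $x$ be a unit vector with $t:=q(x)+ab>0$. Then $f(x)\le\epsilon^2$ if and only if (1) holds.*

*Proof.* Since $(a-b)^2=2\epsilon^2$, we have $t=\|Hx\|^2-\epsilon^2$. Thus $f(x)\le\epsilon^2$ means $\lambda_{\max}(M_x)\ge t$. Equivalently, $HH^\top+tI-2Hxx^\top H^\top$ is not positive definite, that is,
$$2x^\top H^\top(HH^\top+tI)^{-1}Hx\ge1.$$
Put $S=x^\top(G+tI)^{-1}x$. Because $H^\top(HH^\top+tI)^{-1}H=I-t(G+tI)^{-1}$, we obtain
$$f(x)\le\epsilon^2\iff 2tS\le1.\tag{4}$$

Let $P=(a^2+t)(b^2+t)>0$. For each $i$,
$$\frac{N_i}{\sigma_i^2+t}=\frac{P}{\sigma_i^2+t}-a^2-b^2+\sigma_i^2-t.$$
Multiply by $2tx_i^2$ and sum over $i$. Using $N_1=0$ and $\sum_i\sigma_i^2x_i^2-t=(a-b)^2/2$, we get
$$\sum_{i\ge2}\frac{2tN_i}{\sigma_i^2+t}x_i^2=2tSP-2t(a^2+b^2)+t(a-b)^2=P\,(2tS-1)+(t-ab)^2.$$
Since $t-ab=q(x)$, inequality (1) is equivalent to $2tS\le1$. ∎

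*Proof of Theorem 4.2.* We use two consequences of $b>\sigma_2$. For every unit vector $x$,
$$q(x)\le(a^2-b^2)\left(x_1^2-\tfrac12\right).\tag{5}$$
For orthonormal $x,x'$, the trace of $G$ on their span is at most $\sigma_1^2+\sigma_2^2$, so
$$q(x)+q(x')\le\sigma_2^2-b^2<0.\tag{6}$$

Next, no unit vector has both $f(x)\le\epsilon^2$ and $q(x)=0$. For such a vector $t=ab>0$, and Lemma A.2 would force $x_i=0$ for all $i\ge2$. But $q(\pm v_1)=(a^2-b^2)/2>0$.

Suppose that $x$ is dominant for $H+E$, with $\|E\|_F\le\epsilon$. For $s\in[0,1]$, the largest singular value of $H+sE$ is simple, so its dominant vector $x^s$ varies continuously up to sign. Lemma A.1 gives $f(x^s)\le\epsilon^2$. Hence the continuous function $q(x^s)$ never vanishes. It is positive at $s=0$, so $q(x)>0$. Lemma A.2 now gives (1), and (5) gives $x_1^2>1/2$.

Conversely, suppose that $x_1>0$, $q(x)>0$ and (1) holds. By the two lemmas, $\tilde H=H+E(u,x)$ is within the budget and $x$ is an eigenvector of $\tilde H^\top\tilde H$. Let $x'$ be dominant for $\tilde H$. Either $x'=\pm x$ or $x'\perp x$. The previous paragraph gives $q(x')>0$, so (6) excludes the second case. Thus $x$ is dominant, and Lemma A.1 shows that the perturbation is cheapest. ∎

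Every point of $\mathcal V_\epsilon(H)$ is at angle less than $\pi/4$ from $v_1$. Therefore
$$\langle x,x'\rangle>0\qquad\text{for all }x,x'\in\mathcal V_\epsilon(H),\ \ \epsilon<\epsilon_\star.\tag{7}$$

## B Proof of Theorem 4.3 and Corollary 4.4

Let $0<\epsilon<\epsilon_\star$. Extend $q$ to nonzero vectors by $q(x)=q(x/\|x\|)$, and put $\Omega=\{x:x_1>0,\ q(x)>0\}$. With $c=(a^2+b^2)/2$, this set is given by
$$\sqrt{a^2-c}\;x_1>\Big(\sum_{i\ge2}(c-\sigma_i^2)x_i^2\Big)^{1/2}.$$
It is therefore an open convex cone.

**Lemma B.1.** *For $0\le\lambda\le ab$, define*
$$\varphi_\lambda(s)=s+\frac{\lambda s}{s+ab},\qquad k_\lambda(x)=\|x\|\,\varphi_\lambda(q(x)).$$
*Then $k_\lambda$ is positive and concave on $\Omega$. It is strictly concave on every segment whose endpoints are not parallel.*

*Proof.* For $s>0$ we have
$$0<\varphi_\lambda(s)\le2s,\qquad\varphi_\lambda'(s)\ge1,\qquad\varphi_\lambda''(s)\le0.$$
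The function $k_\lambda$ is linear along rays. Take two nonparallel points of $\Omega$, and use polar coordinates $(\rho,\theta)$ on their span. There
$$q(\theta)=\beta+\gamma\cos2(\theta-\theta_0)$$
for some constants $\beta,\gamma,\theta_0$. By (6), $2\beta=q(\theta)+q(\theta+\pi/2)<0$. Hence $q''=-4(q-\beta)<-4q$.

Wherever $q>0$, the function $h=\varphi_\lambda\circ q$ therefore satisfies
$$h''+h=\varphi_\lambda''(q)(q')^2+\varphi_\lambda'(q)q''+\varphi_\lambda(q)<-4q+2q<0.$$
On the plane, the Hessian of $k_\lambda=\rho h(\theta)$ is $\rho^{-1}(h''+h)e_\theta e_\theta^\top$, where $e_\theta$ is the angular unit vector. The line through our two points misses the origin, so its direction is nowhere radial. The second derivative along the segment is thus negative. ∎

*Proof of Theorem 4.3.* **Below the threshold.** For $i\ge2$ we have $\sigma_i^2<b^2<ab$, so Lemma B.1 applies with $\lambda=\sigma_i^2$. On $\Omega$, define
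$$\Phi(x)=\sum_{i\ge2}\frac{2N_i\,x_i^2}{k_{\sigma_i^2}(x)}-k_0(x).$$
The function $(s,k)\mapsto s^2/k$ is jointly convex and nonincreasing in $k>0$. Each summand is therefore convex. By Lemma B.1 with $\lambda=0$, the function $\Phi$ is convex, and strictly so between nonparallel points.

Dividing (1) by $q(x)>0$ gives exactly $\Phi(x)\le0$ for unit $x$. Since $\Phi$ is positively homogeneous, Theorem 4.2 identifies the cone generated by $\mathcal V_\epsilon(H)$ as
$$\mathcal C_\epsilon=\{0\}\cup\{x\in\Omega:\Phi(x)\le0\}.$$
This cone is convex. Moreover, $\Phi<0$ on the open segment between two distinct points of $\mathcal V_\epsilon(H)$, which proves strict convexity.

**At and above the threshold.** Assume $\sigma_2>\sigma_d$. Now define $b$, $N_i$ and $q$ with $\epsilon=\epsilon_\star$. Then $b=\sigma_2>0$, all $N_i\ge0$, and $N_d>0$.

Averaging $\sigma_1$ and $\sigma_2$ shows that $\pm v_2\in\mathcal V_{\epsilon_\star}(H)$. For small $\theta>0$, the vector $x=\cos\theta\,v_1+\sin\theta\,v_d$ has $q(x)>0$. It also belongs to $\mathcal V_{\epsilon_\star}(H)$, as we see by multiplying $H$ on the right by a small rotation.

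Since $q(v_2)<0$, the open arc from $x$ to $v_2$ contains a point $z$ with $q(z)=0$. This point has $z_d\ne0$, so it violates (1). Lemma A.2 gives $\epsilon':=\sqrt{f(z)}>\epsilon_\star$. For $\epsilon\in[\epsilon_\star,\epsilon')$, both endpoints of the arc are reachable, whereas $z$ is not, by Lemma A.1. ∎

*Proof of Corollary 4.4.* Each layer satisfies
$$\|\tilde H^{(\ell)}-H^{(\ell)}\|_F\le\|\hat A\|\,\|\tilde H^{(\ell-1)}-H^{(\ell-1)}\|_F\,\|W^{(\ell)}\|.$$
Hence $\|\tilde H-H\|_F\le\epsilon$, and Theorems 4.2 and 4.3 apply. ∎

## C Proof of Theorem 5.1

Put $g=w-\langle w,x\rangle x$. Inequality (3) says that $\langle g,x'\rangle\ge0$, so we may assume $g\ne0$. Let $\tilde H=H+E$ and $\tilde G=\tilde H^\top\tilde H$. Write $\tilde Hx=\sigma u$ and $\tilde H^\top u=\sigma x$, where $\sigma=\|\tilde H\|>0$.

**The form of a stationary point.** Let $z\perp x$ solve $(\sigma^2I-\tilde G)z=g$. Differentiating the eigenvector equation gives $d\mathcal L=z^\top(d\tilde G)x$, so
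$$\nabla\mathcal L(E)=\tilde H(xz^\top+zx^\top).\tag{8}$$
This matrix sends $z$ to $\sigma\|z\|^2u\ne0$. Stationarity therefore forces $\|E\|_F=\epsilon$ and $E=-\nu\nabla\mathcal L(E)$ for some $\nu>0$. With $y=\nu z$, we obtain
$$H=\tilde H(I+xy^\top+yx^\top).\tag{9}$$

**The bound $\|y\|<1$.** Put $\hat y=y/\|y\|$ and $p=(x-\hat y)/\sqrt2$. The reflection $I-2pp^\top$ exchanges $x$ and $\hat y$, so $\hat y$ is dominant for $H'=\tilde H(I-2pp^\top)$. By (9), $Hp=(1-\|y\|)\tilde Hp$. Since $\|H'\|_F=\|\tilde H\|_F$,
$$\|H-H'\|_F^2-\|H-\tilde H\|_F^2=4\langle Hp,\tilde Hp\rangle=4(1-\|y\|)\|\tilde Hp\|^2.$$
If $\|y\|\ge1$, one of $\pm\hat y$ would belong to $\mathcal V_\epsilon(H)$. As $\hat y\perp x$, this contradicts (7).

**The cost function at $x$.** From (9),
$$H^\top u=\sigma(x+y),\qquad M_xu=\sigma H(x-y)=\sigma^2(1-\|y\|^2)\,u.$$
The matrix $M_x=2Hxx^\top H^\top-HH^\top$ has at most one positive eigenvalue, counted with multiplicity. The eigenvalue just found is therefore the largest, and it is simple. In particular, $f$ is differentiable at $x$.

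For $\xi\perp x$, equation (9) gives
$$Hx=\sigma u+\tilde Hy,\qquad H\xi=\sigma\langle y,\xi\rangle u+\tilde H\xi,$$
where $\tilde Hy$ and $\tilde H\xi$ are orthogonal to $u$. Consequently,
$$f(x)=\|\tilde Hy\|^2+\sigma^2\|y\|^2=\|E\|_F^2=\epsilon^2$$
and
$$Df(x)[\xi]=2\langle Hx,H\xi\rangle-4(u^\top Hx)(u^\top H\xi)=2\langle(\tilde G-\sigma^2I)y,\xi\rangle=-2\nu\langle g,\xi\rangle.$$

**Applying convexity.** Let $x'\in\mathcal V_\epsilon(H)$. By Theorem 4.3, the arc from $x$ to $x'$ stays in $\mathcal V_\epsilon(H)$, where $f\le\epsilon^2=f(x)$. Thus $Df(x)[\xi]\le0$ for $\xi=x'-\langle x,x'\rangle x$. This gives $\langle g,x'\rangle\ge0$, which is (3). Both consequences follow because $0<\langle x,x'\rangle\le1$, by (7). ∎

## D Proof of Theorem 5.2

Both parts use the following observation. Let $x$ be dominant for $\tilde H$, and let $R$ be a plane rotation taking $x$ to another unit vector $x'$, in a plane containing both. Then $x'$ is dominant for $\tilde HR^\top$, and
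$$\|\tilde HR^\top-\tilde H\|_F\le\|\tilde H\|\,\|R-I\|_F=\sqrt2\,\|\tilde H\|\,\|x'-x\|.\tag{10}$$
We also use the inequality $\big\|\frac{p}{\|p\|}-\frac{p'}{\|p'\|}\big\|\le\frac{2\|p-p'\|}{\|p\|}$ for nonzero vectors.

**Polynomial time below the threshold.** Let $K=\mathcal C_\epsilon\cap\{\|x\|\le1\}$, which is compact and, by Theorem 4.3, convex. The function $\psi(x)=\min_j\langle w_j,x\rangle$ is concave, Lipschitz and positively homogeneous. Its maximum on $K$ is $\max\{\mu,0\}$, so it suffices to compute that maximum to within $\delta/3$.

We use the following consequence of [9, Theorem 4.3.13]. Suppose that a convex body is given by a membership oracle, an enclosing ball and an inscribed ball. Then the maximum over the body of an efficiently evaluable concave function with known Lipschitz constant can be approximated in oracle time polynomial in the dimension and in the binary lengths of these data and of the accuracy. It remains to supply the oracle and the inscribed ball.

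The number $\sigma_1^2$ is the largest root of the characteristic polynomial of $G$. In polynomial time, one can approximate it to any given number of bits and find the sign of a given rational polynomial at it [3, Chapter 10]. Moreover,
$$\operatorname{adj}(\sigma_1^2I-G)=\prod_{i\ge2}(\sigma_1^2-\sigma_i^2)\;v_1v_1^\top,$$
and the first nonzero column of this matrix is a positive multiple of $v_1$. We can therefore approximate $v_1$, and test $x_1>0$ exactly for rational $x$.

For rational $x\neq0$, put $t=\|Hx\|^2/\|x\|^2-\epsilon^2$, which is rational and smaller than $\sigma_1^2$. The condition $q(x)>0$ reads $t>ab$, or equivalently
$$(\sigma_1^2-t)^2<2\epsilon^2\sigma_1^2.$$
When this holds, (4) turns the remaining condition of Theorem 4.2 into the rational inequality $2t\,x^\top(G+tI)^{-1}x\le\|x\|^2$. Membership in $K$ is thus decidable in polynomial time.

By (10), every unit vector within $\epsilon/(\sqrt2\sigma_1)$ of $v_1$ is reachable. Hence $K$ contains the ball of radius $\epsilon/(6\sigma_1)$ around $v_1/2$. Approximating the center and shrinking the radius gives a rational inscribed ball of polynomial encoding length.

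**Hardness above the threshold.** We reduce from Independent Set. Let $\Gamma$ be a graph with $r$ vertices, adjacency matrix $A$ and independence number $\alpha$. Given $1\le k<r$, we must decide whether $\alpha>k$.

Form an integer matrix $B$ with the following rows:

- the all-ones row $\mathbf 1^\top$;
- $k$ copies of $(e_i-e_j)^\top$ for each edge $ij$;
- $k(r-\deg i)$ copies of $e_i^\top$ for each vertex $i$.

Then $B^\top B=\mathbf 1\mathbf 1^\top-kA+krI$ and $\|B\|\le2r$. With $c=k(r+1)$, every unit vector $y\in\mathbb R^r$ satisfies
$$\|By\|^2-c=(\mathbf 1^\top y)^2-k\,y^\top(I+A)y.\tag{11}$$

Let $T=\max\{33r^3,\lceil2r(1+1/\eta)\rceil\}$, and let $H=\operatorname{diag}(T,B)$ be block diagonal. Its dominant vector is $v_1=(1,0)\in\mathbb R\times\mathbb R^r$. Choose a rational $\epsilon$ of polynomial length with
$$T-\sqrt c-\frac1{8r}\le\sqrt2\,\epsilon<T-\sqrt c.$$
Then $\epsilon/\epsilon_\star\le T/(T-2r)\le1+\eta$. Write $x=(y_0,y)$ in standard coordinates. We take $\delta=1/(32r^2T)$ and the $r+1$ margins
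$$y_1,\ \dots,\ y_r,\qquad \tfrac1r\mathbf 1^\top y-y_0.$$

*Case $\alpha\le k$.* The Motzkin–Straus theorem [15] states that $y^\top(I+A)y\ge(\mathbf 1^\top y)^2/\alpha$ for $y\ge0$. By (11), $\|By\|\le\sqrt c$ for every nonnegative unit vector $y$.

Suppose that some $x=(y_0,y)\in\mathcal V_\epsilon(H)$ has all margins positive, and let $x$ be dominant for $\tilde H=H+E$ with $\|E\|_F\le\epsilon$. Then $y\ge0$ and $0\le y_0<\|y\|$. Put $p=(0,y/\|y\|)$.

On the plane spanned by $v_1$ and $p$, the quadratic form $\|\tilde H\cdot\|^2$ has $x$ as a top eigenvector. Its value at a unit vector of that plane is therefore nondecreasing in the squared inner product with $x$. It follows that $\|\tilde Hp\|\ge\|\tilde Hv_1\|$, and so
$$T-\sqrt c\le\|Hv_1\|-\|Hp\|\le\|Ev_1\|+\|Ep\|\le\sqrt2\,\epsilon.$$
This contradicts the choice of $\epsilon$. Hence $\mu\le0$.

*Case $\alpha>k$.* Let $y$ be the normalized indicator of an independent set of size $k+1$. By (11), $\rho:=\|By\|=\sqrt{c+1}\le r$, and thus $\rho-\sqrt c\ge1/(2r)$. Put $u=By/\rho$, $s=(T+\rho)/2$, and
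$$\tilde H=\operatorname{diag}\big(s,\ s\,uy^\top+(I-uu^\top)B\big).$$
Since $(I-uu^\top)By=0$ and $s\ge\|B\|$, the vector $(0,y)$ is dominant for $\tilde H$, and $\|\tilde H\|=s\le T$. The change in the second block is $u(sy-B^\top u)^\top$, where $\langle y,B^\top u\rangle=\rho$. Therefore $\|\tilde H-H\|_F^2\le\frac12(T-\rho)^2+4r^2$. Using $T-\rho\ge32r^3$, we get
$$\sqrt2\,\|\tilde H-H\|_F\le T-\rho+\frac{4r^2}{T-\rho}\le T-\sqrt c-\frac3{8r}\le\sqrt2\,\epsilon-\frac1{4r}.$$
By (10), the remaining budget suffices to move the dominant vector to any unit vector within $1/(8rT)$ of $(0,y)$. The normalization of $(0,y+2\delta\mathbf 1)$ lies within that distance, and all its margins are at least $\delta$. Hence $\mu\ge\delta$. ∎

## E Proof of Proposition 6.1

**Item 1.** Here $\epsilon_\star=\Delta/\sqrt2$. Let $0<\epsilon<\epsilon_\star$ and $x\in\mathcal V_\epsilon(H)$. The term $i=3$ of (1), together with (5), gives
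$$\sqrt2\,ab\,|x_3|\le q(x)\le\tfrac12(a^2-b^2)x_1.$$
Since $b>3/4$, we get $|x_3|\le\epsilon x_1/b<\Delta x_1$. The margin is therefore positive.

Let $R$ rotate the first two coordinates by $\arcsin\Delta$. Then $\|RHR^\top-H\|_F=\sqrt2\Delta^2$, and the dominant vector turns by $\arcsin\Delta$. This exceeds $\arctan\Delta$, the angle from $v_1$ to the hyperplane $w^\perp$.

**Item 2.** Let $\theta=\arcsin\epsilon$, and set
$$x=(\cos\theta,0,\sin\theta),\qquad\xi=(\sin\theta,0,-\cos\theta),\qquad E=-\epsilon\,e_1\xi^\top,\qquad w=x+\xi.$$
The rows of $H+E$ are $\cos\theta\,x^\top$, $\frac12e_2^\top$ and $0$. Since $\cos\theta>\frac12$, its largest singular value is simple, and $x$ is dominant. Formula (8) gives $\nabla\mathcal L(E)=e_1\xi^\top/\cos\theta$. Thus $E$ is stationary, with margin $1$. However, both $v_2$ and $-v_2$ are reachable, so the margin cannot be positive on all of $\mathcal V_\epsilon(H)$.

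**Item 3.** Fix a small $\theta>0$, and let $x^s=(\cos s\cos\theta,\ \sin s,\ \cos s\sin\theta)$. The midpoint of the arc from $x^{-s}$ to $x^s$ is $x^0$.

Suppose that $x^0$ is dominant for $H+E$, with left singular vector $u$. With $\xi=(\sin\theta,0,-\cos\theta)$, we have $(I-uu^\top)(H+E)x^0=0$ and $u^\top(H+E)\xi=0$. These identities give
$$\|E\|\ge\cos\theta\sqrt{1-u_1^2},\qquad\|E\|\ge|u_1|\sin\theta.$$
Together they imply $\|E\|\ge\sin\theta\cos\theta$.

Now let $x=x^{\pm s}$ with $s>0$ small, and put $\lambda=\|Hx\|/\sqrt{1-x_3^2}$. There is a unit vector of the form $u=(\lambda x_1,2\lambda x_2,u_3)$, because its first two entries tend to $(\cos\theta,0)$ as $s\to0$. We have
$$\|H^\top u\|=\|Hx\|,\qquad(u^\top Hx)^2=(1-x_3^2)\|Hx\|^2.$$
Both blocks of $E(u,x)$ therefore have norm $x_3\|Hx\|$. Their row spaces are orthogonal, as are their column spaces, so
$$\|E(u,x)\|=x_3\|Hx\|<\sin\theta\cos\theta.$$
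For small $\theta$ and $s$, the singular value $u^\top Hx$ of $H+E(u,x)$ is close to $1$, while the second largest is close to $\frac12$. Hence $x$ is dominant. At the operator-norm budget $x_3\|Hx\|$, both $x^s$ and $x^{-s}$ are reachable and their midpoint is not. This budget tends to zero with $\theta$. ∎
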